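# Joint Structure Learning of Ising Models: A Short Proof of a Corrected Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sihag and Tajer give a sufficient sample size for recovering two Ising graphs that share a subgraph. It grows as $\zeta^2$, where $\log\zeta$ bounds the neighborhood weight. We show that this condition is false in general, so it cannot be proved at its stated strength. For zero-field models with a known common edge weight $\lambda>0$, we prove it with $\zeta^4$ in place of $\zeta^2$ and all other terms unchanged. The proof is self-contained, gives exact recovery, and rests on one $2\times2$ determinant. The exponent 4 cannot be lowered, even at the cost of a polynomial factor in the number of vertices. We also prove the original condition in two regimes: when $\log\zeta\ge\lambda k$, where $k$ bounds the number of edges, and when $\zeta$ satisfies an explicit upper bound.

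## 1 Introduction

Joint structure learning seeks the graphs of two Markov random fields that are known to agree on a given set of vertices. Theorem 1 of Sihag and Tajer [1] gives a sample size sufficient for this task, up to a prescribed edit distance. Its proof combines a Chernoff bound, a vertex-cover count of competing models, and a divergence inequality of Santhanam and Wainwright [2, Lemma 4] that involves matching numbers.

This note replaces the last two ingredients with one observation. Fix all spins except those at $u$ and $v$, and arrange the square roots of the four remaining probabilities in a $2\times2$ matrix. If $uv$ is not an edge, this matrix has rank one. If $uv$ is an edge, its determinant is proportional to $\sinh\lambda$. This separates any two different models well enough for a plain union bound.

The argument yields $\zeta^4$ rather than $\zeta^2$, and the difference is unavoidable. Two regular graphs of the same degree assign the same weight to every configuration with at most one minority spin. Only samples with at least two minority spins distinguish them, and in dense graphs at low temperature such samples have probability about $\zeta^{-4}$. This refutes both the theorem of [1] and the divergence inequality it uses.

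### 1.1 Related Work

Analyzing maximum likelihood (ML) by a Chernoff bound and a union bound follows [1, 2]. Conditioning on all spins but two is also from [2]. The rank-one estimate below is the $2\times2$ case of the Eckart–Young theorem [6]. Our second decoder uses nodewise conditional likelihoods, as in [7, 8], and a likelihood-ratio confidence set justified by Markov's inequality, as in [9].

Nearly complete graphs are used for lower bounds in [2, 3, 4]. The closest construction is that of Gangrade, Nazer and Saligrama [4], who compare a clique with a clique having many edges deleted and obtain lower bounds of order roughly $\zeta^2$. Here the competing graphs have equal degrees, which removes the contribution of single spin flips. Lokhov et al. [5] record the optimal exponent of $\zeta$ as an unknown number in $[1,4]$. I have not found the exponent-4 lower bound, or the failure of [2, Lemma 4], in the literature.

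## 2 Graph Model and Problem Formulation

Let $V=\{1,\dots,p\}$, and let $\lambda>0$ be known. A graph $\mathcal G=(V,E)$ defines the Ising model

$$
f_{\mathcal G}(x)=\frac1{Z_{\mathcal G}}\exp\Big(\lambda\sum_{uv\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p,
$$

where each edge is counted once, as in [2]. Fix a set $V_c$ of $q=\lfloor\eta p\rfloor$ vertices, with $1\le q<p$. The class $\mathcal I_\eta$ consists of the pairs $(\mathcal G_1,\mathcal G_2)$ such that:

- the two graphs have the same edges inside $V_c$, and there are at most $\lfloor\gamma k\rfloor$ of these;
- each graph has at most $k$ edges;
- every vertex $u$ of either graph satisfies $\lambda\deg(u)\le\log\zeta$.

We assume $k\ge1$ and $\log\zeta\ge\lambda$, and define

$$
k'\triangleq\min\Big\{k,\binom p2-\binom q2\Big\},\qquad
D\triangleq\min\Big\{k,\,p-1,\,\Big\lfloor\frac{\log\zeta}{\lambda}\Big\rfloor\Big\},\qquad
w\triangleq\min\{k,\,2D-1\}.
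$$

Each graph has at most $k'$ edges not contained in $V_c$, and its degrees are at most $D$. For each of its edges $uv$, at most $w$ edges meet $\{u,v\}$. Note that

$$
e^{2\lambda w}\le\zeta^4\ \text{ always},\qquad e^{2\lambda w}\le\zeta^2\ \text{ if }\log\zeta\ge\lambda k. \tag{1}
$$

A decoder receives $n$ samples from each model, all independent, and outputs edge sets $\hat E_1,\hat E_2$. Its error probability at distortion level $d$ is

$$
\mathsf P(\mathcal I_\eta,d)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\mathcal I_\eta}\mathbb P\Big[\max_{m\in\{1,2\}}|E_m\triangle\hat E_m|>d\Big].
$$

For $\delta\in(0,1)$ and an integer $0\le d<2\min\{k',\lfloor\gamma k\rfloor\}$, set

$$
\begin{aligned}
A_1&\triangleq 2k'+\lfloor\gamma k\rfloor+\log(2k'-d)+2(k'+1)\log p+\log(4/\delta),\\
A_2&\triangleq 2k'+\lfloor\gamma k\rfloor+\log(2\lfloor\gamma k\rfloor-d)+2(\lfloor\gamma k\rfloor+1)\log q+\log(2/\delta),
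\end{aligned}
$$

and $A\triangleq\max\{A_1,A_2/2\}$. Every summand is nonnegative.

I have worked from the proof appendix of [1], and take its Theorem 1 in the form derived there, in equations (50) and (52). It asserts that $\mathsf P(\mathcal I_\eta,d)\le\delta$ is achievable whenever

$$
n\ \ge\ \frac{3\zeta^2+1}{\sinh^2(\lambda/4)}\,A. \tag{2}
$$

## 3 Main Results

### 3.1 Sufficient Conditions

Both theorems below give exact recovery, and hence recovery at every distortion level.

**Theorem 1 (ML decoder).** *The ML decoder over $\mathcal I_\eta$ achieves $\mathsf P(\mathcal I_\eta,0)\le\delta$ if*

$$
n\ \ge\ \frac{8e^{2\lambda w}}{\sinh^2\lambda}\,\log\frac{|\mathcal I_\eta|}{\delta}.
$$

*In particular, $n\ge 2e^{2\lambda w}A/\sinh^2(\lambda/4)$ suffices.*

The same argument, applied one vertex at a time, replaces the number of edges by the degree.

**Theorem 2 (Nodewise decoder).** *Let $K\triangleq2p^{D+1}/\delta$. There is a decoder that achieves $\mathsf P(\mathcal I_\eta,0)\le\delta$ if*

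$$
n\ \ge\ \frac{12e^{2\lambda w}}{\sinh^2\lambda}\,\log K.
$$

**Corollary 1.** *The guarantee $\mathsf P(\mathcal I_\eta,d)\le\delta$ holds in each of the following cases.*

1. *For the ML decoder, under (2) with $\zeta^2$ replaced by $\zeta^4$.*
2. *For the ML decoder, under (2) as written, if $\log\zeta\ge\lambda k$.*
3. *For the nodewise decoder, under (2) as written, if $\zeta^2\log K\le4A_1$. This inequality holds if $\zeta\le2$. It also holds if $\zeta^2(D+1)\le4(k'+1)$ and $\delta\ge2/p^2$.*

If $k\le\binom p2$, then $k'\ge(1-\eta^2)k$. Case 3 therefore applies for large $p$ whenever $\eta<1$ and $\delta$ are fixed, $\zeta$ is bounded, and $D=o(k)$. This includes the scaling $\lambda\asymp k^{-1/2}$ with $k\to\infty$ and $\zeta$ bounded.

### 3.2 Necessary Conditions

**Theorem 3.** *Let $t$ be an integer with $1\le t\le p/8$, and let $D_0\triangleq p-1-2t$. Suppose that*

$$
k\ge\binom p2,\qquad \lfloor\gamma k\rfloor\ge\binom q2,\qquad \log\zeta\ge\lambda D_0,\qquad \lambda\Big(\frac p2-4\Big)\ge\log(2p).
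$$

*If $d<pt$ and*

$$
n\ \le\ \frac{e^{4\lambda(D_0-1)}}{4p^2},
$$

*then every decoder has $\mathsf P(\mathcal I_\eta,d)\ge1/6$. This remains true if an error is declared only when both estimates have distortion greater than $d$.*

**Corollary 2.** *Fix $\lambda>0$ and $\delta\in(0,1/6)$. Let $p$ be a sufficiently large multiple of 8, and take $\eta=\gamma=1/2$, $k=\binom p2$, and $d<p^2/8$.*

1. *Condition (2) is not sufficient for any $\zeta$ with $\lambda(3p/4-1)\le\log\zeta\le\lambda(p-1)$.*
2. *If $\log\zeta=\lambda(3p/4-1)$, then more than $\zeta^4e^{-4\lambda}/(4p^2)$ samples are necessary.*

Part 1 includes $\log\zeta=\lambda(p-1)$, which places no restriction on the degrees. Part 2 shows that the exponent in Corollary 1 is optimal, even when a constant fraction of the edges may be wrong.

These results do not decide the validity of (2) for every parameter choice. They also do not address the necessary conditions in [1].

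## A Proofs of Sufficient Conditions

For probability mass functions (pmfs) $P$ and $Q$ on a finite set, define

$$
\rho(P,Q)\triangleq\sum_x\sqrt{P(x)Q(x)}.
$$

This quantity is symmetric, at most 1, and multiplicative over product distributions. We begin with the standard large deviations bound.

**Lemma 1.** *Let $X(1),\dots,X(n)$ be i.i.d. from a strictly positive pmf $P$, and let $R\triangleq\prod_{i=1}^n Q(X(i))/P(X(i))$. For every $\tau>0$,*

$$
\mathbb P[R\ge\tau]\le\min\big\{\tau^{-1},\ \tau^{-1/2}\rho(P,Q)^n\big\}.
$$

*Proof.* Apply Markov's inequality to $R$ and to $\sqrt R$, whose means are $1$ and $\rho(P,Q)^n$. $\square$

The next lemma is the only estimate on Ising models needed in this section. Define

$$
\kappa\triangleq\frac{\sinh^2\lambda}{4e^{2\lambda w}}.
$$

**Lemma 2.** *Let $uv$ be an edge of $\mathcal G$, and suppose that at most $w$ edges of $\mathcal G$ meet $\{u,v\}$. Let $Q$ be any pmf on $\{-1,1\}^p$ under which $X_u$ and $X_v$ are independent given the other spins. Then $\rho(f_{\mathcal G},Q)\le e^{-\kappa/2}$.*

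*Proof.* Write $f=f_{\mathcal G}$ and $x=(i,j,z)$, where $i=x_u$, $j=x_v$, and $z$ collects the other spins. Denote the marginals of $z$ by $f(z)$ and $Q(z)$. For fixed $z$,

$$
f(i,j,z)=c\,\exp(\lambda ij+h_ui+h_vj),\qquad |h_u|+|h_v|\le\lambda(w-1),
$$

where $c>0$, $h_u$ and $h_v$ depend only on $z$. Let $B$ be the $2\times2$ matrix with entries $\sqrt{f(i,j,z)}$, and let $\sigma_1\ge\sigma_2$ be its singular values. The fields $h_u,h_v$ cancel in the determinant, so

$$
\sigma_1\sigma_2=|\det B|=2c\sinh\lambda,\qquad \sigma_1^2+\sigma_2^2=f(z)\le4ce^{\lambda w}.
$$

Hence $\sigma_2^2\ge(\det B)^2/f(z)\ge\kappa f(z)$, and so $\sigma_1^2\le(1-\kappa)f(z)$.

By conditional independence, $\sqrt{Q(i,j,z)}=\alpha_i\beta_j$ for vectors $\alpha,\beta\in\mathbb R^2$ with $\|\alpha\|\|\beta\|=\sqrt{Q(z)}$. Therefore

$$
\sum_{i,j}\sqrt{f(i,j,z)\,Q(i,j,z)}=\alpha^{\mathsf T}B\beta\le\sigma_1\|\alpha\|\|\beta\|\le\sqrt{(1-\kappa)f(z)Q(z)}.
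$$

Summing over $z$ and applying Cauchy–Schwarz gives $\rho(f,Q)\le\sqrt{1-\kappa}\le e^{-\kappa/2}$. $\square$

### A.1 Proof of Theorem 1

Two distinct pairs in $\mathcal I_\eta$ differ in some coordinate $m\in\{1,2\}$. Some edge $uv$ then belongs to exactly one of their two $m$-th graphs. In the model lacking this edge, $X_u$ and $X_v$ are independent given the other spins. By Lemma 2 and multiplicativity, the joint laws of the two pairs satisfy $\rho\le e^{-\kappa/2}$.

The ML decoder can fail only if some wrong pair has likelihood at least that of the true pair. Lemma 1 with $\tau=1$ and the union bound give

$$
\mathsf P(\mathcal I_\eta,0)\le|\mathcal I_\eta|\,e^{-n\kappa/2},
$$

which proves the first assertion.

There are at most $\big(\binom s2+1\big)^j\le s^{2j}$ sets of at most $j$ edges on $s$ vertices. A pair is determined by its shared edge set and its two remaining edge sets, so $|\mathcal I_\eta|\le q^{2\lfloor\gamma k\rfloor}p^{4k'}$. Consequently,

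$$
\log(|\mathcal I_\eta|/\delta)\le2A_1+A_2\le4A.
$$

The second assertion now follows from $\sinh\lambda\ge4\sinh(\lambda/4)$. $\square$

### A.2 Proof of Theorem 2

The two graphs are decoded separately. Fix one of them, with pmf $f$ and samples $X(1),\dots,X(n)$. Fix a vertex $u$, and let $N$ be its true neighborhood. For each of the at most $p^D$ sets $S\subseteq V\setminus\{u\}$ with $|S|\le D$, define

$$
\pi_S(x)\triangleq\frac{\exp\big(\lambda x_u\sum_{v\in S}x_v\big)}{2\cosh\big(\lambda\sum_{v\in S}x_v\big)},\qquad L(S)\triangleq\prod_{i=1}^n\pi_S(X(i)).
$$

Retain the sets $S$ with $L(S)\ge\max_{S'}L(S')/K$, and estimate $N$ by their intersection. Output the edge $uv$ if each endpoint lies in the estimated neighborhood of the other.

Let $Q_S(x)\triangleq f(x_{V\setminus\{u\}})\,\pi_S(x)$, where the first factor is the marginal of the spins other than $u$. Then $Q_S$ is a pmf and $Q_N=f$. Thus $L(S)/L(N)$ is the likelihood ratio of $Q_S$ against $f$. There are two cases.

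- If $S\supseteq N$, Lemma 1 gives $\mathbb P[L(S)\ge KL(N)]\le1/K$.
- If some $v$ lies in $N\setminus S$, then the first factor of $Q_S$ does not involve $x_u$, and the second does not involve $x_v$. So $X_u$ and $X_v$ are conditionally independent under $Q_S$. Since $n\ge3\kappa^{-1}\log K$, Lemmas 1 and 2 give
$$
\mathbb P[L(S)\ge L(N)/K]\le\sqrt K\,e^{-n\kappa/2}\le1/K.
$$

Over both graphs and all $u$ and $S$, these events have total probability at most $2p^{D+1}/K=\delta$. If none occurs, then $N$ is retained and every retained set contains $N$. The intersection is therefore $N$, at every vertex of both graphs. $\square$

### A.3 Proof of Corollary 1

Cases 1 and 2 follow from Theorem 1 and (1). In case 3, the sample size required by Theorem 2 is at most

$$
\frac{3\zeta^4\log K}{4\sinh^2(\lambda/4)}\le\frac{3\zeta^2A_1}{\sinh^2(\lambda/4)},
$$

which is below the right side of (2).

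Since $q<p$, we have $\binom p2-\binom q2\ge p-1$, and so $D\le k'$. Hence $\log K\le A_1$, which covers $\zeta\le2$. If $\delta\ge2/p^2$, then $\log K\le2(D+1)\log p$. Together with $A_1\ge2(k'+1)\log p$, this gives the last assertion. $\square$

## B Proofs of Necessary Conditions

### B.1 Ensemble Construction

Identify $V$ with $\mathbb Z_p$. For $a\in\{1,2,3\}$, form $\mathcal G^a=(V,E^a)$ from the complete graph by deleting the edges whose endpoints have cyclic distance in $\{(a-1)t+1,\dots,at\}$.

Since $3t<p/2$, the three deleted graphs are $2t$-regular and edge-disjoint. Thus each $\mathcal G^a$ is $D_0$-regular, and

$$
|E^a\triangle E^b|=2pt\qquad\text{for }a\ne b. \tag{3}
$$

Under the hypotheses of Theorem 3, each pair $(\mathcal G^a,\mathcal G^a)$ belongs to $\mathcal I_\eta$. Write $f^a$ for $f_{\mathcal G^a}$, and let $\Omega$ be the set of configurations in which all spins, except possibly one, agree.

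**Lemma 3.** *Under the hypotheses of Theorem 3, the conditional law $f^a(\,\cdot\mid\Omega)$ does not depend on $a$, and*

$$
f^a(\Omega^c)\le\varepsilon\triangleq p^2e^{-4\lambda(D_0-1)}.
$$

*Proof.* For a configuration $x$, let $T$ be the smaller of its two sign classes, with ties broken arbitrarily. Let $j=|T|\le p/2$, and let $\partial_aT$ be the number of edges of $\mathcal G^a$ leaving $T$. Then

$$
f^a(x)=f^a(\mathbf 1)\,e^{-2\lambda\,\partial_aT},
$$

and $f^a(\mathbf 1)\le1/2$ by sign symmetry. For $j\le1$ we have $\partial_aT=jD_0$ for every $a$. This proves the first assertion.

Now let $j\ge2$. Each vertex of $T$ has at most $j-1$ neighbors in $T$, so

$$
\partial_aT\ge j(D_0+1-j)=2(D_0-1)+(j-2)(D_0-1-j).
$$

Moreover, $D_0-1-j\ge p/4-2$, because $t\le p/8$ and $j\le p/2$. At most $2\binom pj\le p^j$ configurations have $|T|=j$. Hence

$$
f^a(\Omega^c)\le\frac{p^2}{2}\,e^{-4\lambda(D_0-1)}\sum_{j\ge2}\big(p\,e^{-\lambda(p/2-4)}\big)^{j-2}\le\varepsilon,
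$$

since the ratio of this geometric series is at most $1/2$. $\square$

### B.2 Proof of Theorem 3

Suppose the true pair is $(\mathcal G^a,\mathcal G^a)$. Since $n\le1/(4\varepsilon)$, all $2n$ samples lie in $\Omega$ with probability at least $1-2n\varepsilon\ge1/2$. By Lemma 3, the law of the decoder's output conditional on this event does not depend on $a$.

By (3) and $d<pt$, each output graph is within distance $d$ of at most one of the three graphs. Every output pair therefore leaves some index $a$ for which both estimates have distortion greater than $d$. For some fixed $a$, this happens with conditional probability at least $1/3$. The unconditional probability is then at least $1/6$. $\square$

### B.3 Proof of Corollary 2

Take $t=p/8$, so that $D_0=3p/4-1$ and $pt=p^2/8$. For large $p$ the hypotheses of Theorem 3 hold, and $d<2\min\{k',\lfloor\gamma k\rfloor\}$. An error probability of at most $\delta$ therefore requires

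$$
n>\frac{e^{\lambda(3p-8)}}{4p^2}.
$$

This is part 2. For part 1, note that $\zeta\le e^{\lambda(p-1)}$ and $A=O(p^2\log p)$. The right side of (2) is thus $O(e^{2\lambda p}p^2\log p)$, which is smaller than the necessary sample size by a factor exponential in $p$. $\square$

**Remark (The step that fails).** Equation (40) of [1], taken from [2, Lemma 4], implies that the divergence $J=-2\log\rho$ between models on distinct graphs is at least $\sinh^2(\lambda/4)/(3\zeta^2+1)$. Lemma 3 gives $\rho(f^1,f^2)\ge1-\varepsilon$. With $\zeta=e^{\lambda D_0}$ and $\varepsilon\le1/2$, it follows that

$$
J\le4\varepsilon=4p^2e^{4\lambda}\zeta^{-4}.
$$

For fixed $\lambda$ and large $p$, this contradicts the quoted inequality. The known-weight bounds in [2, Theorems 3(a) and 4(a), arXiv numbering] have the same factor $\zeta^2$ and fail on the same ensemble.
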